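# A Short Proof of the Closed-Form Robust Order Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mamani, Nassiri, and Wagner (2017) solved in closed form a static robust inventory model with constant unit costs, in which each period's demand and the total demand are confined to intervals. We give a short, self-contained proof of their main theorem, which concerns symmetric uncertainty sets, and of its asymmetric counterpart, for all positive purchase, holding, and shortage costs. Both formulas describe a weighted average of two demand vectors, one as early and one as late as possible, cut off when a purchase no longer pays for itself. Optimality follows from the slope of a function of one variable.

## 1. Introduction

A firm that commits to a delivery schedule before seeing demand pays for errors in both directions: surplus must be stored, and shortfalls must be backordered. Robust optimization lets the firm weigh these risks without selecting a demand distribution. It is most transparent when the schedule is given by a formula, and more so when the reason for the formula is easy to see.

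Mamani et al. (2017), hereafter MNW, found such formulas for an $n$-period model with correlated, nonidentically distributed demand. Their Theorem 1 gives three ordering regimes for a symmetric uncertainty set, and their Theorem 2 gives five for an asymmetric one. In this paper we prove both by a single elementary argument.

### 1.1. Literature Review

The model goes back to Bertsimas and Thiele (2006), who show that, under budgets of uncertainty, it is a deterministic inventory problem with a modified demand. Our vector $t$ below plays the role of that demand. MNW use instead the central limit theorem (CLT) uncertainty sets of Bandi and Bertsimas (2012), and they proceed in three stages. Their Lemma 1 expresses the extreme cumulative demands as nested minima and maxima. Their Lemma 2 identifies the optimal cumulative orders for each range of the purchase cost. Their recursion (4) then yields the individual orders, for one uncertainty set at a time. The idea of balancing worst-case holding and shortage costs appears in their Lemma 2, and we keep it. Wagner (2018) studies a continuous-time model of this kind, and Sun and Van Mieghem (2019) study one with two suppliers.

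The closest precedent for our description of the solution is Guillaume et al. (2012, Theorem 2). For a box of demands, no purchase cost, and a single worst case over the whole horizon, they show that a cost-weighted average of the largest and smallest demand vectors is optimal. A constraint on total demand can exclude both vectors, and we replace them with vectors built by the greedy rule for the continuous knapsack problem (Dantzig 1957). Our slope calculation is in the spirit of the unit-by-unit cost accounting of Axsäter (1990) and Muharremoglu and Tsitsiklis (2008). We use none of these results in the proofs.

We know of no proof of the two theorems other than that of MNW. We were unable to consult their online appendix, so our comparisons refer to the derivation laid out in their article.

### 1.2. Contributions

The formulas are due to MNW. Our contribution is to simplify their derivation in three respects.

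- **No recursion is solved.** Two demand vectors are worst cases for all periods at once, and the orders are read from their coordinates. There are no nested extrema to evaluate and no cumulative orders to difference across thresholds.
- **The optimization has one variable.** Once the total purchase is fixed, each period is bounded separately. One slope then settles all ranges of the purchase cost, without duality, induction, or an exchange argument.
- **One argument covers both sets.** It also shows that the solution is unique apart from certain ties in the costs, and it resolves a boundary case in which two lines of the asymmetric formula overlap.

### 1.3. Paper Outline

Section 2 describes the model and the two demand vectors. Section 3 states the results, and Section 4 concludes. The appendix contains the complete proofs.

## 2. Preliminaries

### 2.1. Notations

The unit purchase, holding, and shortage costs are $c,h,s>0$. In period $i=1,\dots,n$, the demand is $d_i$ and the order is $q_i\ge 0$. An indexed capital Roman letter denotes a partial sum of the corresponding vector. For example, $D_i=\sum_{j\le i}d_j$ and $Q_i=\sum_{j\le i}q_j$, with $D_0=Q_0=0$.

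### 2.2. The Robust Inventory Model

The static model of MNW is

$$
\begin{aligned}
\min_{q\ge 0,\;y}\quad &\sum_{i=1}^n (cq_i+y_i)\\
\text{s.t.}\quad & y_i\ge h(Q_i-D_i),\quad y_i\ge s(D_i-Q_i),\qquad i=1,\dots,n,\ \ \forall d\in\Omega .
\end{aligned}
\tag{1}
$$

We consider any nonempty uncertainty set of the form

$$
\Omega=\{d:\ a\le D_n\le b,\ \ \ell_i\le d_i\le u_i,\ i=1,\dots,n\},\qquad 0\le \ell_i\le u_i<\infty. \tag{2}
$$

### 2.3. Central Limit Theorem Parameterization

Let demand have means $\mu_i\ge0$, standard deviations $\sigma_i$, and covariance matrix $\Sigma$. Given parameters $\hat\Gamma_i,\Gamma_n\ge 0$, write

$$
w_i=\hat\Gamma_i\sigma_i,\qquad G=\Gamma_n\sqrt{\mathbf e'\Sigma\mathbf e},\qquad M=\sum_{j=1}^n\mu_j,
$$

where $\mathbf e$ is the vector of ones. The sets in Theorems 1 and 2 of MNW are obtained from (2) by taking

$$
\ell_i=\max\{\mu_i-w_i,0\},\qquad u_i=\mu_i+w_i,\qquad a=M-G,\qquad b=M+G. \tag{3}
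$$

They contain $\mu$, so they are nonempty.

### 2.4. Early and Late Demand

The *early demand* $d^+$ is built as follows. Start from $\ell$, raise the first coordinate to $u_1$, then the second to $u_2$, and so on. Stop, possibly partway through a coordinate, when going further would push the total above $b$, or when $u$ is reached.

The *late demand* $d^-$ is built in the opposite way. Start from $u$ and lower coordinates $1,2,\dots$ in turn to their lower bounds. Stop when going further would push the total below $a$, or when $\ell$ is reached.

**Lemma 1.** *The vectors $d^+$ and $d^-$ belong to $\Omega$, and $D_i^-\le D_i\le D_i^+$ for all $d\in\Omega$ and all $i$.*

## 3. Robust Order Quantities for the Static Problem

Define

$$
t=\frac{s\,d^++h\,d^-}{s+h},
$$

and let $m$ be the number of periods $i$ with $c\le (n-i+1)s$. These are the first $m$ periods. Explicitly,

$$
m=\begin{cases} n-k & \text{if } ks<c\le (k+1)s \text{ for an integer } 0\le k\le n-1,\\ 0&\text{if } c>ns.\end{cases}
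$$

In particular, $m=n$ when $c\le s$.

**Proposition 1.** *For any nonempty set of the form (2), the plan*

$$
q^*=(t_1,\dots,t_m,0,\dots,0)
$$

*is optimal for (1). It is the only optimal plan if $c/s\notin\{1,\dots,n\}$.*

The intuition is that, up to a constant, the firm is charged as if demand were exactly $t$. A unit of this demand that falls in period $i$ costs $c$ if it is bought on time and $(n-i+1)s$ if it is never bought. The firm takes the cheaper option.

The two theorems of MNW, which we number as they do, simply list the coordinates of $t$. In both, thresholds range over $\{0,\dots,n\}$, and a line that refers to a period beyond $n$ is void.

### 3.1. Symmetric Uncertainty Set

**Theorem 1 (MNW).** *Let $\Omega$ be given by (2) and (3), with $\mu_i-w_i\ge0$ for all $i$. Put $\kappa=\max\{i: W_i\le (G+W_n)/2\}$. It is optimal in (1) to order nothing after period $m$ and, in periods $i\le m$, to order*

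$$
q_i^*=\mu_i+\frac{s-h}{s+h}\,z_i,\qquad
z_i=\begin{cases}
w_i & i\le\kappa,\\[1mm]
G+\sum_{j=\kappa+2}^n w_j-\sum_{j=1}^{\kappa}w_j & i=\kappa+1,\\[1mm]
-w_i & i>\kappa+1.
\end{cases}
\tag{4}
$$

Here the early and late demands are the mirror images $\mu+z$ and $\mu-z$. They switch bounds in the same period, which explains why there is a single threshold.

### 3.2. Asymmetric Uncertainty Set

**Theorem 2 (MNW).** *Let $\Omega$ be given by (2) and (3), with $\mu_i-w_i<0$ for all $i$. Put $\kappa_1=\max\{i:U_i\le M+G\}$ and $\kappa_2=\max\{i:U_i\le W_n+G\}$. It is optimal in (1) to order nothing after period $m$ and, in periods $i\le m$, to order*

$$
q_i^*=\frac1{s+h}\cdot\begin{cases}
s\,u_i & i\le\kappa_1,\\
s\,(M+G-U_{\kappa_1}) & i=\kappa_1+1,\\
0 & \kappa_1+1<i\le\kappa_2,\\
h\,(U_{\kappa_2+1}-W_n-G) & i=\kappa_2+1,\\
h\,u_i & i>\kappa_2+1.
\end{cases}
\tag{5}
$$

*If $\kappa_1=\kappa_2<n$, the second and fourth lines refer to the same period and are to be added.*

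The periods of zero ordering in the third line are those in which the early demand has ended and the late demand has not yet begun.

**Remark 1.** The last sentence of Theorem 2 is absent from the statement in MNW, and it is needed. Take $n=2$, $\mu_i=2$, $w_i=3$, $G=2$, $s=h=2$, and $c=1$. Then $\kappa_1=\kappa_2=1$, and the second and fourth lines give $q_2^*$ the values $1/2$ and $1$. Since $d^+=(5,1)$ and $d^-=(0,2)$, the unique optimal plan is $(5/2,\,3/2)$.

## 4. Managerial Implications and Conclusion

For model (1), with bounds on each period's demand and on the total, a planner needs only two scenarios. The planner averages the early and late demands with weights proportional to $s$ and $h$, and orders that average for as long as the unit price is at most the shortage charges that a unit would still incur. The contrast that MNW found between symmetric and asymmetric sets comes entirely from the shapes of these two scenarios.

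## Appendix. Proofs

**Proof of Lemma 1.** Since $\Omega$ is nonempty, $\sum_j\ell_j\le b$ and $a\le\min\{b,U_n\}$. The construction of $d^+$ therefore ends with total $\min\{b,U_n\}\in[a,b]$, so $d^+\in\Omega$.

Fix $d\in\Omega$ and $i$. If $d_j^+=u_j$ for all $j\le i$, then $D_i\le U_i=D_i^+$. Otherwise the construction stopped at or before coordinate $i$, so $D_n^+=b$ and $d^+_j=\ell_j$ for all $j>i$. Hence

$$
D_i=D_n-\sum_{j>i}d_j\le b-\sum_{j>i}\ell_j=D_i^+ .
$$

For $d^-$, exchange $\ell$ with $u$ and $a$ with $b$, and reverse the order throughout. ∎

**Proof of Proposition 1.** By Lemma 1, the least feasible $y_i$ is $f_i(Q_i)$, where

$$
f_i(v)=\max\{h(v-D_i^-),\ s(D_i^+-v)\}.
$$

The two lines cross at $v=T_i=t_1+\dots+t_i$. Thus $f_i$ has slope $-s$ to the left of $T_i$ and slope $h$ to the right. Since $t\ge0$, we have $0=T_0\le T_1\le\dots\le T_n$. Put $T_{n+1}=\infty$.

Consider any plan, and let $x=Q_n$ be its total purchase. Then $Q_i\le x$, and the unique minimizer of $f_i$ on $(-\infty,x]$ is $\min\{x,T_i\}$. The plan therefore costs at least

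$$
g(x)=cx+\sum_{i=1}^n f_i\big(\min\{x,T_i\}\big),
$$

with equality exactly when $Q_i=\min\{x,T_i\}$ for all $i$.

The function $g$ is continuous. On $(T_{i-1},T_i)$, for $i=1,\dots,n+1$, only the summands with index at least $i$ vary, so

$$
g'(x)=c-(n-i+1)s .
$$

This slope is nonpositive for $i\le m$ and positive for $i>m$. Hence $T_m$ minimizes $g$ on $[0,\infty)$. The plan $q^*$ has $Q_i^*=\min\{T_m,T_i\}$ and total $T_m$, so it costs exactly $g(T_m)$ and is optimal.

If $c/s\notin\{1,\dots,n\}$, no slope vanishes. An optimal plan must then have $x=T_m$, and the equality condition forces it to be $q^*$. ∎

**Proof of Theorem 1.** Here $\ell=\mu-w$. Fully raising the first $i$ coordinates gives the total $M-W_n+2W_i$, which is at most $M+G$ exactly when $i\le\kappa$. Thus $d_i^+-\mu_i$ equals $w_i$ for $i\le\kappa$ and $-w_i$ for $i>\kappa+1$. If $\kappa<n$, the remaining deviation is the one that makes the deviations sum to $G$. This says that $d^+=\mu+z$.

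The reflection $d\mapsto 2\mu-d$ exchanges the two constructions, so $d^-=\mu-z$. Hence $t=\mu+\frac{s-h}{s+h}z$, and Proposition 1 gives (4). ∎

**Proof of Theorem 2.** Here $\ell=0$. Fully raising the first $i$ coordinates gives the total $U_i$, which is at most $M+G$ exactly when $i\le\kappa_1$. Fully lowering the first $i$ coordinates from $u$ gives the total $M+W_n-U_i$, which is at least $M-G$ exactly when $i\le\kappa_2$. Therefore

$$
\begin{aligned}
d^+&=(u_1,\dots,u_{\kappa_1},\ M+G-U_{\kappa_1},\ 0,\dots,0),\\
d^-&=(0,\dots,0,\ U_{\kappa_2+1}-W_n-G,\ u_{\kappa_2+2},\dots,u_n),
\end{aligned}
$$

where $d^+=u$ if $\kappa_1=n$ and $d^-=0$ if $\kappa_2=n$. Since $M<W_n$, we have $\kappa_1\le\kappa_2$, and Proposition 1 gives (5). ∎
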